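# A CODIMENSION-THREE BARRIER TO BOOTSTRAPPING MINIMAX STEIN PROCEDURES IN REGULAR PARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The conventional bootstrap fails on the linear subspace towards which a Stein estimator shrinks, but modified bootstraps are consistent there. We ask for which shrinkage targets any such repair is possible. The setting is a locally asymptotically normal model with $d\ge3$ parameters, and an arbitrary estimator that is asymptotically minimax, either under quadratic loss or as the centre of a confidence ball of classical radius. Fix any method of estimating the whole distribution of its spherical root. We prove that the points at which the estimator is superefficient and the method is consistent form a set of Hausdorff dimension at most $d-3$. The bound is sharp and does not follow from minimaxity alone. For the joint distribution of the estimator and an efficient estimator, we characterize the compact targets on which gain and consistency can both hold uniformly. They are the asymptotically flat sets of dimension $d-3$, and an adaptive parametric bootstrap serves for all of them. The $m$ out of $n$ bootstrap can serve for every $m\to\infty$ with $m=o(n)$ exactly when the target lies locally in a $C^1$ submanifold of codimension three. In the normal model we bound the error of every estimator of the joint distribution from below by the departure of the target from flatness.

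*Key words and phrases:* Adaptive bootstrap, confidence set, consistency, Hausdorff dimension, $m$ out of $n$ bootstrap, minimax, Stein estimator, superefficiency.

## 1. Introduction

Consider a random sample of size $n$ from $N_d(\theta,I_d)$, with mean $\bar X$, and a linear subspace $\mathbb L$ of dimension at most $d-3$. Shrinking $\bar X$ towards $\mathbb L$ in the manner of James and Stein (1961) gives a minimax estimator $T_n$ whose advantage over $\bar X$ persists, as $n\to\infty$, at each point of $\mathbb L$. A similar effect holds for the coverage of recentred confidence balls: see Hwang and Casella (1982) and the review by Casella and Hwang (2012). The usual way of turning this advantage into a smaller confidence set is to estimate the distribution of the root $n^{1/2}\|T_n-\theta\|$.

The conventional bootstrap fails to do so on $\mathbb L$, the very set where shrinkage pays. Beran (1997) explained this failure and discussed two remedies. One draws resamples of size $m=o(n)$. The other resamples from an adaptive estimate, which is moved onto $\mathbb L$ when $\bar X$ is close to it. Cheung, Lee and Young (2006) derived the coverage errors of the resulting confidence sets and of their iterated versions. In particular, they found that the adaptive method has exponentially small error on $\mathbb L$.

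A linear subspace is a narrow target, and one would like both the gain and a valid bootstrap on a set as large as possible. George (1986) constructed minimax estimators with several targets, and Hansen (2016) treated smooth nonlinear restrictions in general parametric models. In the opposite direction, sets of superefficiency have Lebesgue measure zero (Le Cam (1953)), and they are countable for asymptotically normal estimators of a scalar parameter (Vovk (2009)). Putter and van Zwet (1996) confined the failure of the bootstrap, for statistics with limit distributions, to a set of the first category.

The known objections to the modified bootstraps concern uniformity in neighbourhoods of the target. Samworth (2003) and Andrews and Guggenberger (2010) showed that such methods can behave badly there, and Leeb and Pötscher (2006) proved that no method is uniformly consistent there. In their examples pointwise consistency remains attainable. We know of no earlier result that determines how large the target of a minimax procedure can be before even pointwise consistency is lost.

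We give three answers. First, if an asymptotically minimax estimator is superefficient on a set, and the distribution of its root can be estimated consistently at each point of that set, then the set has dimension at most $d-3$. No form is assumed for the estimator or the resampling scheme, and no limit distribution need exist. The classical subspaces therefore have the largest possible dimension. Minimaxity alone permits larger targets, so there are minimax estimators of a normal mean for which every bootstrap is inconsistent.

Second, suppose that the method is to reproduce the joint distribution of the Stein estimator and the efficient estimator, uniformly on a compact target. We find geometric conditions on the target that are necessary and sufficient, both for arbitrary methods and for the $m$ out of $n$ bootstrap with unrestricted $m=o(n)$.

Third, for the joint distribution in the normal model, we relate the order of error to the smoothness of the target. Among Lipschitz graphs of codimension three, only the affine ones allow an error of order $o(n^{-1/2})$.

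Section 2 sets out the framework. Section 3 treats the distribution of the root, and Section 4 the joint distribution. Section 5 concerns orders of error. Section 6 gives an example beyond the barrier, together with an exact confidence set for it. All proofs are in the Appendix.

## 2. Minimax Shrinkage Revisited

Let the data have distribution $P_{n,\theta}$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$ and $d\ge3$. The data may include auxiliary randomization. Let $A_\theta$ be the positive definite square root of the Fisher information, and let $\hat\theta_n$ be an estimator with values in $\Theta$. For any estimator $T_n$ with values in $\mathbb R^d$, write
$$Z_n(\theta)=n^{1/2}A_\theta(\hat\theta_n-\theta),\qquad W_n(\theta)=n^{1/2}A_\theta(T_n-\theta).$$
Let $Z$ be a standard normal $d$-vector, $\phi$ its density, and $B(x,r)$ a closed Euclidean ball.

Fix $\alpha\in(0,1)$ and define $\rho$ by $\mathbb P(\|Z\|\le\rho)=\alpha$. All results hold for each of the two losses
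$$\ell(r)=r^2\qquad\text{and}\qquad \ell(r)=1\{r>\rho\}.$$
Put $R_n(\theta)=\mathbb E_\theta\,\ell(\|W_n(\theta)\|)$ and $R_0=\mathbb E\,\ell(\|Z\|)$. Under the second loss, $R_n(\theta)$ is the noncoverage probability of the classical level $\alpha$ set recentred at $T_n$.

We use the following conditions.

(C1) $A_\theta$ is continuous in $\theta$, and $\theta\mapsto P_{n,\theta}$ is continuous in total variation for each $n$.

(C2) If $\theta_n\to\theta\in\Theta$ and $h_n\to h$, then under $P_{n,\theta_n}$ the vector $Z_n(\theta_n)$ converges weakly to $Z$, and the log likelihood ratio of $\theta_n+n^{-1/2}A_{\theta_n}^{-1}h_n$ to $\theta_n$ equals $h^{\mathrm T}Z_n(\theta_n)-\|h\|^2/2+o_p(1)$.

(C3) In the case of quadratic loss, $\|Z_n(\theta_n)\|^2$ is uniformly integrable along such sequences.

These hold for the maximum likelihood estimator under standard assumptions (Ibragimov and Has'minskii (1981)). They hold trivially in the *normal model*, by which we mean sampling from $N_d(\theta,I_d)$ with $\Theta=\mathbb R^d$ and $\hat\theta_n=\bar X$. Condition (C3) is used only for constructions.

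Call $T_n$ *asymptotically minimax* if $\limsup_n\sup_{\Theta_0}R_n\le R_0$ for every compact $\Theta_0\subset\Theta$. Its *Stein set* is
$$S(T)=\{\theta:\limsup_nR_n(\theta)<R_0\}.$$
For a nonempty compact $E\subset\Theta$, call $T_n$ a *Stein procedure with target $E$* if it is asymptotically minimax and $\limsup_n\sup_ER_n<R_0$. In the normal model, $T_n$ is *minimax* if $R_n\le R_0$ everywhere.

Under $P_{n,\theta}$, let $H_n(\theta)$ be the distribution of the root $\|W_n(\theta)\|$, and let $J_n(\theta)$ be the joint distribution of $(Z_n(\theta),W_n(\theta))$. Write $Pf=\int f\,dP$. We metrize weak convergence by $D(P,Q)=\sup|Pf-Qf|$, where $f$ ranges over functions with supremum norm and Lipschitz constant at most one.

A *distribution estimator* $\hat H_n$ is any random probability measure computed from the data. It may use full knowledge of the model, the estimator and the target. It is *consistent at $\theta$* if
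$$\mathbb E_\theta D(\hat H_n,H_n(\theta))\to0,$$
and *uniformly consistent on $E$* if this convergence is uniform over $\theta\in E$. Nothing is required at points near $E$ but outside it. The same terms apply to estimators $\hat J_n$ of $J_n(\theta)$. The definition covers subsampling, the $m$ out of $n$ and adaptive bootstraps, and any distribution estimate obtained by iterating them.

## 3. First Requirement: Consistency for the Root

A bootstrap Stein confidence set has the form $\{\vartheta:\|W_n(\vartheta)\|\le\hat x\}$, where $\hat x$ is a quantile of some $\hat H_n$. Consistency of $\hat H_n$ is its standard justification. Our first theorem limits the set on which this justification can coexist with a gain. Here and below, $\dim$ denotes Hausdorff dimension.

**Theorem 1.** *Assume* (C1) *and* (C2), *and let $T_n$ be asymptotically minimax. Then*

(i) *for every distribution estimator $\hat H_n$,*
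$$\dim\{\theta\in S(T):\hat H_n\text{ is consistent at }\theta\}\le d-3;$$

(ii) $\dim\{\theta\in S(T):H_n(\theta)\text{ converges weakly}\}\le d-3$.

Theorem 2 below, applied to a flat cube of dimension $d-3$, shows that the bound in (i) is attained. This gives the following corollary.

**Corollary 1.** *Assume* (C1)–(C3). *Among asymptotically minimax estimators for which some $\hat H_n$ is consistent at every $\theta$, the largest dimension of $S(T)$ is exactly $d-3$.*

The reason for an integer bound is as follows. Consistency forces the root to have nearly the same distribution at target points that are $O(n^{-1/2})$ apart. In the limiting normal experiment, the Laplace transform of the squared root is analytic in the local parameter. If the target had dimension above $d-3$, repeated magnification and analytic continuation would spread the gain over an entire plane of dimension $d-2$. This is impossible, essentially because there is no Stein effect in two dimensions.

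Theorem 1 concerns estimation of the whole distribution of the root. It makes no assertion about methods that estimate only one quantile, or whose critical values remain random in the limit.

## 4. Second Requirement: Joint Consistency

The efficient estimator generates the resamples, so its dependence on the root matters as soon as one expands or calibrates a coverage probability. For example, the expansions of Cheung, Lee and Young (2006) involve a conditional mean of the resampling estimator given the root. It is thus natural to ask a bootstrap to reproduce $J_n(\theta)$. Under this requirement the possible targets can be described completely.

Put $q=d-3$. For a compact set $E$ and $\theta\in E$, define
$$\beta_E(\theta,r)=r^{-1}\min_{\mathbb L}\ \max_{\theta'\in E\cap B(\theta,r)}\operatorname{dist}(\theta'-\theta,\mathbb L),$$
where $\mathbb L$ ranges over linear subspaces of dimension $q$. Such quantities were studied by Jones (1990) and by Mattila and Vuorinen (1990). Let
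$$\omega_E(r)=\sup\{\beta_E(\theta,r'):\theta\in E,\ 0<r'\le r\}.$$
We call $E$ *asymptotically flat of dimension $q$* if $\omega_E(r)\to0$ as $r\to0$. When $d=3$ this means that $E$ is finite.

All our constructions have one form. Choose $0\le s<a<d-2$, and measures $\mu_n$ on $\mathbb R^d$ satisfying
$$\mu_n(B(x,r))\le Cr^s\quad\text{for all }n,\ x\text{ and }r\ge1.\tag{1}$$
For a small constant $t>0$, set
$$U_n(x)=\int(1+\|x-y\|^2)^{-a/2}\mu_n(dy),\qquad T_n=\hat\theta_n+t\,n^{-1/2}\nabla U_n(n^{1/2}\hat\theta_n).\tag{2}$$
The use of superharmonic functions is due to Stein (1981), and the idea of mixing them over several targets to George (1986).

### 4.1. Adaptive version

Let $\tilde\theta_n$ be a measurably chosen point of $E$ nearest to $\hat\theta_n$ if $\operatorname{dist}(\hat\theta_n,E)\le n^{-1/4}$, and let $\tilde\theta_n=\hat\theta_n$ otherwise. The adaptive parametric bootstrap estimate is $J_n(\tilde\theta_n)$. This is Beran's (1997) construction with $E$ in place of a subspace.

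**Theorem 2.** *Assume* (C1)–(C3), *and let $E\subset\Theta$ be nonempty and compact. The following are equivalent.*

(i) *There is a Stein procedure with target $E$ for which some $\hat J_n$ is uniformly consistent on $E$.*

(ii) *$E$ is asymptotically flat of dimension $d-3$.*

(iii) *There is a Stein procedure of the form* (2) *with target $E$ for which $J_n(\tilde\theta_n)$ is uniformly consistent on $E$ and consistent at every $\theta\in\Theta$.*

Thus no resampling scheme can enlarge the class of targets reached by the adaptive bootstrap. Under magnification, every such target lies in a subspace of the kind used by the classical Stein estimator.

### 4.2. $m$ out of $n$ version

The $m$ out of $n$ parametric bootstrap estimate is $J_m(\hat\theta_n)$. In its usual applications it is consistent whenever $m\to\infty$ and $m=o(n)$. The next theorem identifies the targets for which this remains possible.

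**Theorem 3.** *Under the conditions of Theorem* 2, *the following are equivalent.*

(i) *There is a Stein procedure with target $E$ for which $J_m(\hat\theta_n)$ is uniformly consistent on $E$, for every sequence $m\to\infty$ with $m=o(n)$.*

(ii) *Each point of $E$ has a neighbourhood in which $E$ is contained in a $C^1$ submanifold of dimension $d-3$.*

The two classes of targets differ. For $d=4$, place the spiral $\{u\exp(i\log\log(1/|u|)):0<|u|\le1/4\}\cup\{0\}$ in a coordinate plane. It turns so slowly that it is asymptotically flat, but it has no tangent at the origin. It is therefore covered by Theorem 2 and excluded by Theorem 3.

We do not have corresponding characterizations when only $H_n(\theta)$ is to be estimated.

## 5. Orders of Error

In the normal model the obstruction can be measured at each sample size.

**Theorem 4.** *In the normal model, let $E$ be compact and let $T_n$ be minimax, with $R_n(\theta)\le R_0-\gamma$ for some $\theta\in E$ and $\gamma>0$. Then every distribution estimator $\hat J_n$ satisfies*
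$$\sup_{\theta'\in E\cap B(\theta,n^{-1/2})}\mathbb E_{\theta'}D(\hat J_n,J_n(\theta'))\ \ge\ c\,\beta_E(\theta,n^{-1/2}),$$
*where $c>0$ depends only on $d$, $\ell$ and $\gamma$.*

Say that an order of error is *attainable on $E$* if $\sup_E\mathbb E_\theta D(\hat J_n,J_n(\theta))$ has that order for some $\hat J_n$ and some Stein procedure with target $E$ that is minimax for every $n$. For targets of the largest dimension, Theorem 4 yields the exact smoothness needed for each order.

**Corollary 2.** *In the normal model with $d\ge4$, let $E$ be the graph of a Lipschitz function $g:[0,1]^{d-3}\to\mathbb R^3$, and let $0<\kappa\le1$. Then*

(i) *error $O(n^{-\kappa/2})$ is attainable on $E$ if and only if $g$ has a derivative that is Hölder continuous with exponent $\kappa$;*

(ii) *error $o(n^{-1/2})$ is attainable on $E$ if and only if $g$ is affine, and in that case error $O(\exp(-cn^{1/2}))$ is attainable for some $c>0$.*

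*The adaptive parametric bootstrap attains these orders.*

For the joint distribution, then, exponential accuracy on such a target is peculiar to the affine case. Any curvature rules out an error of smaller order than $n^{-1/2}$, whatever the estimator and however often the bootstrap is iterated.

## 6. An Example Beyond the Barrier

It remains to check that the bound in Theorem 1 is caused by the demand for consistency. Fix $s\in(d-3,d-2)$. Let $E$ be the product of $d$ copies of the symmetric Cantor set with contraction ratio $2^{-d/s}$, and let $\nu$ be its natural probability measure. Then $\dim E=s$. In the normal model, define $T_n$ by (2) with $\mu_n(\cdot)=n^{s/2}\nu(n^{-1/2}\,\cdot)$.

Let $x_n(\vartheta)$ be the $\alpha$th quantile of $H_n(\vartheta)$, and put
$$\mathcal S_n(\alpha)=\{\vartheta:n^{1/2}\|T_n-\vartheta\|\le x_n(\vartheta)\}.$$
This is the familiar test inversion set, considered for the positive-part Stein estimator by Samworth (2005).

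**Proposition 1.** *For sufficiently small $t>0$, the following hold in this example.*

(i) *Under both losses, $T_n$ is minimax for every $n$ and is a Stein procedure with target $E$.*

(ii) *Every distribution estimator $\hat H_n$ is inconsistent at $\nu$-almost every $\theta$.*

(iii) *$\mathcal S_n(\alpha)$ has coverage exactly $\alpha$ for all $n$ and $\theta$. For some $c>0$, it is always contained in a ball of radius*
$$n^{-1/2}\big[\rho-c\{1+n^{1/2}\operatorname{dist}(\bar X,E)\}^{-d}\big].$$

Exact Stein confidence sets of reduced volume therefore exist beyond the barrier. They are obtained by simulating at each candidate parameter value, rather than by estimating the distribution at the true one.

## A. Appendix

The letters $c$ and $C$ denote positive constants whose values may change. By (C1), $H_n(\theta)$ and $J_n(\theta)$ are continuous in $\theta$, as is the expected error of any distribution estimator. The risk $R_n$ is lower semicontinuous.

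### A.1. Preliminary lemmas

A *rule* $\delta$ is a randomized estimator of $h$ based on $Y\sim N_d(h,I_d)$, with values in the compact space $\mathbb R^d\cup\{\infty\}$. Under $h$, let $J_\delta(h)$ be the distribution of $(Y-h,\delta-h)$, and let $H_\delta(h)$ be that of $\|\delta-h\|$ on $[0,\infty]$. Put $R_\delta(h)=\mathbb E_h\ell(\|\delta-h\|)$, with $\ell(\infty)=\sup\ell$. The rule is *minimax* if $R_\delta\le R_0$ everywhere. A *test function* is a compactly supported Lipschitz function on $\mathbb R^{2d}$, taken to be zero at infinity.

**Lemma 1.** *Let $T_n$ be asymptotically minimax, $n_k\to\infty$ and $\theta_k\to\theta\in\Theta$. Put $\theta_k(h)=\theta_k+n_k^{-1/2}A_{\theta_k}^{-1}h$. There are a subsequence and a minimax rule $\delta$ such that, whenever $h_k\to h$,*
$$J_{n_k}(\theta_k(h_k))\to J_\delta(h)\ \text{weakly},\qquad R_\delta(h)\le\liminf_k R_{n_k}(\theta_k(h_k)).$$
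*The same holds for $J_{\delta_k}(h_k)$ and $R_{\delta_k}(h_k)$, for any sequence of minimax rules $\delta_k$.*

*Proof.* Pass to a subsequence along which $J_{n_k}(\theta_k)$ converges on $\mathbb R^d\times(\mathbb R^d\cup\{\infty\})$. Define $\delta$ by the conditional distribution of the second component of the limit given the first. By (C2) and Le Cam's third lemma, the same pair of statistics has, under $\theta_k(h_k)$, this limit tilted by $\exp(h^{\mathrm T}y-\|h\|^2/2)$. The tilted limit is the distribution of $(Y,\delta)$ under $h$. Recentring and the continuity of $A_\theta$ give the first assertion.

The risk inequality, and with it the minimaxity of $\delta$, follow from the lower semicontinuity of $\ell$. The proof for a sequence of rules is identical. ∎

Suppose in addition that $\theta_k$ and $\theta_k(h_k)$ lie in a set on which $\hat J_n$ is uniformly consistent. By contiguity, under $\theta_k(h_k)$ the estimator $\hat J_{n_k}$ is close in probability to the true distributions at both points. Hence
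$$D\big(J_{n_k}(\theta_k(h_k)),J_{n_k}(\theta_k)\big)\to0.\tag{3}$$
The same holds with $H$ in place of $J$. This observation also underlies the bounds of Leeb and Pötscher (2006).

For a rule $\delta$, put $\zeta(y)=\mathbb E\{1\wedge\|\delta-Y\|\mid Y=y\}$. The next lemma is a quantitative form of the admissibility arguments of Joshi (1969) and Brown (1971).

**Lemma 2.** (i) *For each $\gamma>0$ there are $K_0\ge1$ and $c_0>0$, not depending on the rule, such that $R_\delta(h)\le R_0-\gamma$ implies $\int_{B(h,K_0)}\zeta\ge c_0$.*

(ii) *If $\delta$ is minimax, $\mathbb L$ is a subspace of dimension $d-2$, $K\ge1$ and $N\ge3$, then*
$$\inf_{h\in\mathbb L\cap B(0,N)}\int_{B(h,K)}\zeta\ \le\ C_K(\log N)^{-1/2},$$
*where $C_K$ depends only on $K$, $d$ and $\ell$.*

*Proof.* (i) Take $h=0$ and write $b=\delta-Y$. Under quadratic loss,
$$\ell(\|Y\|)-\ell(\|\delta\|)\le(2\|Y\|+\|Y\|^2)(1\wedge\|b\|).$$
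Under the other loss, for $0<\epsilon\le1$, the same difference is at most $1\{\rho<\|Y\|\le\rho+\epsilon\}+\epsilon^{-1}(1\wedge\|b\|)$. Using the Cauchy–Schwarz inequality in the first case, and optimizing $\epsilon$ in the second, we get $\gamma\le C\{\mathbb E_0\zeta(Y)\}^{1/2}$. Put $c_0=\gamma^2/(2C^2)$ and choose $K_0$ with $\mathbb P(\|Z\|>K_0)\le c_0$. The claim follows because $\zeta\le1$ and $\phi\le1$.

(ii) Let $u$ be Lipschitz with compact support. Let $\pi$ and $\sigma$ be the convolutions of $u^2$ and $\|\nabla u\|^2$, respectively, with $e^{-\|x\|}$. Each changes by a factor of at most $e^{\|x\|}$ under translation by $x$, and $\|\nabla\pi\|\le2(\pi\sigma)^{1/2}$. Therefore
$$|\pi(y-x)-\pi(y)|\le2\|x\|e^{\|x\|}\{\pi(y)\sigma(y)\}^{1/2}.\tag{4}$$
Define
$$\Lambda(y,b)=\int\{\ell(\|x+b\|)-\ell(\|x\|)\}\,\pi(y-x)\phi(x)\,dx.$$

Under quadratic loss, (4) and $\int x\phi(x)\,dx=0$ give $\Lambda\ge c\pi\|b\|^2-C(\pi\sigma)^{1/2}\|b\|$ for finite $b$, with $\pi$ and $\sigma$ evaluated at $y$. Under the other loss, replacing $\pi(y-x)$ by $\pi(y)$ gives
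$$\pi(y)\{\alpha-\mathbb P(\|Z+b\|\le\rho)\}\ge c\pi(y)(1\wedge\|b\|)^2,$$
since a noncentral chi-squared distribution function has a strictly negative derivative in its noncentrality parameter. The integrand is supported on a set of volume at most $C(1\wedge\|b\|)$, so by (4) the replacement costs at most $C(\pi\sigma)^{1/2}(1\wedge\|b\|)$. In both cases, and also for $b=\infty$,
$$\Lambda(y,b)\ge c\pi(y)(1\wedge\|b\|)^2-C\sigma(y).$$

Integrating $R_\delta\le R_0$ against $\pi$ gives $\int\mathbb E\{\Lambda(y,\delta-y)\mid Y=y\}\,dy\le0$. By Jensen's inequality,
$$\int\pi\zeta^2\le C\int\|\nabla u\|^2.\tag{5}$$

Write $x=(x_1,x_2)\in\mathbb L\times\mathbb L^\perp$ and take
$$u(x)=\big\{1\wedge(2-\|x_1\|/N)_+\big\}\big\{1\wedge(1-\log\|x_2\|/\log N)_+\big\}.$$
Since $\mathbb L^\perp$ has dimension two, the second factor has Dirichlet integral at most $C/\log N$ and squared $L^2$ norm at most $CN^2/(\log N)^2$. The right side of (5) is thus at most $CN^{d-2}/\log N$.

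Let $\eta$ be the infimum in (ii). If $\|x_1\|\le N$ and $\|x_2\|\le1$, then $u(x)=1$, and the Cauchy–Schwarz inequality gives $\int e^{-\|x-y\|}\zeta(y)^2dy\ge c_K\eta^2$. The left side of (5) is therefore at least $c_K\eta^2N^{d-2}$, which proves (ii). ∎

**Lemma 3.** *Let $\delta$ be minimax with $R_\delta(0)\le R_0-\gamma$, let $F\subset B(0,1)$ be nonempty and compact, and let $\epsilon\ge0$. Suppose that $|J_\delta(h)f-J_\delta(0)f|\le\epsilon$ for all $h\in F$ and all test functions $f$ with supremum norm and Lipschitz constant at most one. Then $F$ lies within distance $C\epsilon$ of a linear subspace of dimension $d-3$, where $C$ depends only on $d$, $\ell$ and $\gamma$.*

*Proof.* Take $K_0$ and $c_0$ from Lemma 2. Put $K=K_0+1+d$, and fix $N\ge3$ with $C_K(\log N)^{-1/2}<c_0/2$. Define
$$\psi(y)=1\wedge(K_0+1-\|y\|)_+,\qquad M(x)=\int\zeta(y)\psi(y-x)\,dy,$$
so that $M(0)\ge c_0$. The test function $f_x(v,w)=(1-\|w-v\|)_+\psi(v-x)/\phi(v)$ satisfies $J_\delta(h)f_x=\int\psi-M(x+h)$. Hence each point of $F$ is an approximate period of $M$:
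$$|M(x+h)-M(x)|\le C\epsilon\qquad(h\in F,\ \|x\|\le N+d).\tag{6}$$

Choose $h_1,\dots,h_{d-2}\in F$ successively, each as far as possible from the span of its predecessors. Let $t_1\ge\dots\ge t_{d-2}$ be these distances. Then $F$ lies within $t_{d-2}$ of the span of $h_1,\dots,h_{d-3}$. It remains to bound $t_{d-2}$, which we may assume is positive.

Let $\mathbb L$ be the span of all $d-2$ vectors. In their Gram–Schmidt basis, the matrix with columns $h_j$ is triangular. Its $i$th row has diagonal entry $t_i$, and by the choice of $h_i$ all entries of that row are bounded by $t_i$. Thus every $x\in\mathbb L\cap B(0,N)$ equals $\sum a_jh_j$ with $\sum|a_j|\le C/t_{d-2}$.

As $\lambda$ increases from 0 to 1, the points $\sum\operatorname{sgn}(a_j)\lfloor\lambda|a_j|\rfloor h_j$ trace a path of at most $C/t_{d-2}$ steps $\pm h_j$, simultaneous steps being taken in any order. The path starts at 0, stays in $B(0,N+d)$, and ends at a point $x'$ with $\|x'-x\|\le d$. By (6),
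$$\int_{B(x,K)}\zeta\ \ge\ M(x')\ \ge\ c_0-C\epsilon/t_{d-2}.$$
Lemma 2(ii) now forces $C\epsilon/t_{d-2}\ge c_0/2$. ∎

### A.2. Proof of Theorem 1

Call a family of nonempty compact subsets of $\mathbb R^d$ *stable* if it is closed under translations, dilations, passage to nonempty compact subsets, and Hausdorff limits. A *tangent* of a compact set $E$ at $x\in E$ is a Hausdorff limit of sets $r_k^{-1}\{E\cap B(x,r_k)-x\}$ with $r_k\to0$. A subset of $B(0,1)$ is *$(M,s)$-small* if, for every $L\ge1$, it can be covered by at most $ML^s$ balls of radius $1/L$.

Part (i) of the next lemma is a form of a theorem of Furstenberg (2008). We include a proof.

**Lemma 4.** (i) *If every member of a stable family has dimension less than $s$, there is an $M$ such that all its members contained in $B(0,1)$ are $(M,s)$-small.*

(ii) *Let $E$ be compact. If for each $x\in E$ there is an $M(x)$ such that all tangents at $x$ are $(M(x),s)$-small, then $\dim E\le s$.*

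*Proof.* (i) Call a probability measure on $[0,1)^d$ *$p$-spread* if its support belongs to the family and it gives mass at most $2^{-js}$ to every half-open dyadic cube of side $2^{-j}$, for $1\le j\le p$. Suppose such measures exist for all $p$. A weak limit of them is carried by a member of the family and gives mass at most $Cr^s$ to balls of radius $r$. That member has dimension at least $s$, a contradiction. So for some $p$ there is no $p$-spread measure.

Let a member contained in $[0,1)^d$ meet $N$ dyadic cubes of generation $i$. Put mass $1/N$ at one of its points in each of these cubes. By restriction and rescaling, every dyadic cube of positive mass has a descendant, $j$ generations below it for some $1\le j\le p$, carrying a fraction greater than $2^{-js}$ of its mass. Descend in this way from $[0,1)^d$ until the generation is at least $i$. The cube reached has mass at least $2^{-(i+p)s}$ and at most $1/N$. Hence $N\le2^{(i+p)s}$, and (i) follows after a translation and a dilation.

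(ii) Fix $s'>s$. For $x\in E$, choose an integer $L\ge2$ with $M(x)(4L)^s\le L^{s'}$. By compactness in the Hausdorff metric, there is an integer $j$ such that, for all $r\le1/j$, the set $E\cap B(x,r)$ is covered by at most $L^{s'}$ balls of radius $r/(2L)$.

Let $E_{L,j}$ be the set of points with this last property. For $x\in E_{L,j}$ and $r\le1/j$, the set $E_{L,j}\cap B(x,r)$ is covered by at most $L^{s'}$ balls of radius $r/L$ centred in $E_{L,j}$. Iteration gives $\dim E_{L,j}\le s'$. Countably many of these sets cover $E$. ∎

Fix $\gamma>0$. Let $\mathcal C$ consist of the nonempty compact sets $F$ with the following property: for every $\lambda>0$ there is a minimax rule $\delta$ such that $R_\delta\le R_0-\gamma$ on $\lambda F$ and $H_\delta$ is constant on $\lambda F$. This family is stable. Closure under limits follows from Lemma 1, and the other closure properties are immediate.

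The proof of the next lemma combines analytic continuation in the local parameter, a device used by Beran (1997), with dimension reduction in the style of Federer (1970).

**Lemma 5.** *Every $F\in\mathcal C$ has $\dim F\le d-3$.*

*Proof.* Let $\mathcal C_k$ be the stable family of members of $\mathcal C$ that lie in an affine subspace of dimension $k$. The assertion is trivial for $\mathcal C_{d-3}$. Suppose it holds for $\mathcal C_{k-1}$, where $d-2\le k\le d$, and let $F\in\mathcal C_k$. We may assume that $0\in F\subset\mathbb L$ for a subspace $\mathbb L$ of dimension $k$. Let $\delta$ be a rule corresponding to $\lambda=1$.

If $H_\delta$ were constant on $\mathbb L$, then $R_\delta\le R_0-\gamma$ throughout $\mathbb L$. The two parts of Lemma 2 exclude this. By uniqueness of Laplace transforms, there is a $\tau>0$ for which
$$G(h)=\mathbb E_h e^{-\tau\|\delta-h\|^2}-\mathbb E_0e^{-\tau\|\delta\|^2}$$
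is not identically zero on $\mathbb L$. On the other hand, $G$ vanishes on $F$.

The function $G$ is real analytic. Indeed, $\exp\{-\tau\sum(w_i-h_i)^2-\sum(y_i-h_i)^2/2\}$ is entire in $h$, and on compact sets of complex $h$ it is bounded by $Ce^{-\|y\|^2/4}$, uniformly in $w$.

At each zero of $G$ in $\mathbb L$, some partial derivative of $G$ along $\mathbb L$, possibly $G$ itself, vanishes and has nonzero gradient along $\mathbb L$. So $F$ is a countable union of compact sets $F'$, each lying in a smooth hypersurface of $\mathbb L$. Every tangent of such an $F'$ belongs to $\mathcal C$ and lies in a tangent space of the hypersurface, and hence belongs to $\mathcal C_{k-1}$. The induction hypothesis and Lemma 4 give $\dim F'\le s$ for every $s>d-3$. ∎

We now prove part (i) of the theorem. The set in question is Borel. Suppose its dimension exceeds some $s>d-3$. By Frostman's lemma (Mattila (1995, Theorem 8.8)), it carries a nonzero finite measure $\nu$ with $\nu(B(x,r))\le r^s$ for all $x$ and $r$. By Egorov's theorem and inner regularity, it contains a compact set $E$ such that:

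- $\nu(E)>0$, so that $\dim E\ge s$;
- $\hat H_n$ is uniformly consistent on $E$;
- $\sup_ER_n\le R_0-\gamma$ for some $\gamma>0$ and all large $n$.

Let $F$ be a tangent of $E$ at $\theta$, obtained along $r_k\to0$. Given $\lambda>0$, apply Lemma 1 with $\theta_k=\theta$ and $n_k=\lceil\lambda^2r_k^{-2}\rceil$. Each $h\in\lambda A_\theta F$ is a limit of points $h_k$ with $\theta_k(h_k)\in E$. Hence $R_\delta(h)\le R_0-\gamma$, and (3) for $H$ gives $H_\delta(h)=H_\delta(0)$. Thus $A_\theta F\in\mathcal C$.

Take $s'\in(d-3,s)$. By Lemmas 5 and 4(i), all tangents of $E$ at $\theta$ are $(M(\theta),s')$-small for some $M(\theta)$. Lemma 4(ii) gives $\dim E\le s'$, a contradiction.

For part (ii), choose $E$ instead so that $H_n$ converges uniformly on it. The limit is then continuous on $E$, which again gives (3) for $H$. The rest of the proof is unchanged. ∎

### A.3. Properties of the estimator (2)

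Put $b_n=\nabla U_n$ and $V_n(x)=\int(1+\|x-y\|^2)^{-(a+2)/2}\mu_n(dy)$. Summing (1) over dyadic shells gives $V_n\le U_n\le C$. The Laplacian of $(1+\|x\|^2)^{-a/2}$ is
$$-a\{d+(d-a-2)\|x\|^2\}(1+\|x\|^2)^{-(a+4)/2}.$$
Differentiation under the integral and the Cauchy–Schwarz inequality yield
$$\operatorname{div}b_n\le-cV_n,\qquad\|\nabla b_n\|\le CV_n,\qquad\|b_n\|^2\le a^2U_nV_n\le CV_n.\tag{7}$$
Elementary bounds on the kernels also give
$$V_n(x+y)\le C(1+\|y\|)^dV_n(x),\qquad\|b_n(x)\|\le C/\operatorname{dist}(x,\operatorname{supp}\mu_n).\tag{8}$$
Note that $W_n(\theta)=\Psi_{n,\theta}(Z_n(\theta))$, where
$$\Psi_{n,\theta}(z)=z+tA_\theta\, b_n(n^{1/2}\theta+A_\theta^{-1}z).$$

**Lemma 6.** *The following hold for sufficiently small $t>0$.*

(i) *In the normal model, $R_n(\theta)\le R_0-ctV_n(n^{1/2}\theta)$ for all $n$ and $\theta$.*

(ii) *Assume* (C1)–(C3), *and let $E\subset\Theta_0\subset\Theta$ be compact. Suppose that, for large $n$, $\mu_n$ is carried by $n^{1/2}\Theta_0$ and $\mu_n(B(n^{1/2}\theta,2))\ge c$ for all $\theta\in E$. Then $T_n$ is a Stein procedure with target $E$. Moreover, if $\theta_n\to\theta\in\Theta$, the $D$-distance between $J_n(\theta_n)$ and the distribution of $(Z,\Psi_{n,\theta_n}(Z))$ tends to zero.*

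*Proof.* Let $A_\theta$ range over a compact set of positive definite matrices. Write $\Psi_{n,\theta}(z)=z+tb(z)$ and $v=V_n(n^{1/2}\theta)$. Conjugation by $A_\theta$ preserves divergence, so $b$ satisfies bounds of the form (7). Take $t$ so small that $tb$ is bounded by 1 and has Lipschitz constant at most $1/2$. Then $\Psi_{n,\theta}$ is a diffeomorphism. We claim that, for small $t$,
$$\mathbb E\,\ell(\|\Psi_{n,\theta}(Z)\|)\le R_0-ctv.\tag{9}$$

Under quadratic loss, integration by parts shows that the left side equals $d+\mathbb E\{2t\operatorname{div}b(Z)+t^2\|b(Z)\|^2\}$. So (9) follows from (7) and (8).

Under the other loss, let $B=B(0,\rho)$ and $B'=\Psi_{n,\theta}^{-1}(B)\subset B(0,\rho+1)$. On $B'$ the Jacobian determinant is at most $1-ctv+Ct^2v^2$. Hence $\operatorname{vol}B'\ge(1+ctv)\operatorname{vol}B$ for small $t$. The symmetric difference of $B$ and $B'$ lies within $Ctv^{1/2}$ of the boundary of $B$. If $\phi_\rho$ is the value of $\phi$ on that boundary, then
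$$\mathbb P(Z\in B')-\alpha=\phi_\rho(\operatorname{vol}B'-\operatorname{vol}B)+\int(1_{B'}-1_B)(\phi-\phi_\rho)\ge ctv-Ct^2v.$$
This proves (9), and hence (i).

For (ii), choose $t$ to suit a compact neighbourhood of $\Theta_0$ in $\Theta$, and let $\theta_n\to\theta$. Every subsequence has a further subsequence along which $\Psi_{n,\theta_n}$ converges locally uniformly to a bi-Lipschitz map $\Psi$. By (8), $\Psi$ is the identity if $\theta\notin\Theta_0$.

Along this subsequence, both $J_n(\theta_n)$ and the distribution of $(Z,\Psi_{n,\theta_n}(Z))$ converge to that of $(Z,\Psi(Z))$. The two risks also have a common limit. Under quadratic loss this follows from (C3), and under the other loss from the absolute continuity of $\Psi(Z)$. The assertions now follow from (9), since $V_n\ge c$ on $n^{1/2}E$. ∎

### A.4. Proof of Theorem 2

It is clear that (iii) implies (i).

Assume (i), and suppose that $\beta_E(\theta_k,r_k)\ge\epsilon>0$ for some $\theta_k\in E$ and $r_k\to0$. We may assume that $\theta_k\to\theta$. Take $n_k=\lfloor cr_k^{-2}\rfloor$, with $c$ so small that the sets
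$$F_k=n_k^{1/2}A_{\theta_k}\{E\cap B(\theta_k,r_k)-\theta_k\}$$
lie in $B(0,1)$. Pass to a subsequence along which $F_k\to F$ and Lemma 1 applies. By (3), the limit rule satisfies the hypotheses of Lemma 3 with zero error. So $F$ lies in a subspace of dimension $q$, and it follows that $\beta_E(\theta_k,r_k)\to0$. This contradiction proves (ii).

Assume (ii), and put $s=q+1/4$ and $a=q+1/2$. If $\omega_E(r)\le1/N$, then for $\theta\in E$ any $r/N$-separated subset of $E\cap B(\theta,r)$ has at most $CN^q$ points. Fix $N$ with $CN^q\le N^s$ and iterate, as in Mattila and Vuorinen (1990). Since $E$ is compact, we obtain the following bound:

(10) for $0<r\le r'$, an $r$-separated subset of $E$ has at most $C(r'/r)^s$ points in any ball of radius $r'$.

Let $L=\min\{n^{1/4},\omega_E(5n^{-1/4})^{-1/2}\}$. Then $L\to\infty$ and $\epsilon_n=5L\,\omega_E(5Ln^{-1/2})\to0$. Let $\{x_i\}$ be a maximal $L$-separated subset of $E_n=n^{1/2}E$. Choose affine $q$-planes $\Pi_i$ through $x_i$ such that $E_n\cap B(x_i,5L)$ lies within $\epsilon_n$ of $\Pi_i$. With $\mathcal H^q$ denoting $q$-dimensional Hausdorff measure, define
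$$\mu_n=\sum_i\eta_i\,\mathcal H^q|_{\Pi_i},\qquad\eta_i(y)=1\wedge(3-\|y-x_i\|/L)_+.$$

A ball of radius $r\in[1,L]$ meets a bounded number of the supports, and so has mass at most $Cr^q$. By (10), a ball of radius $r\ge L$ has mass at most $C(r/L)^sL^q$. Thus (1) holds. Each $x\in E_n$ is within $L$ of some $x_i$ and within $\epsilon_n$ of $\Pi_i$, so $\mu_n(B(x,2))\ge c$ for large $n$. Finally, $\mu_n$ is carried within distance $3L=o(n^{1/2})$ of $E_n$. By Lemma 6(ii), $T_n$ is a Stein procedure with target $E$.

Fix $K$, and let $x,x'\in E_n$ with $\|x-x'\|\le K$. For $\|y\|\le K$ and large $n$, we compare $b_n(x+y)$ with $b_n(x'+y)$.

By (8), the terms with $\|x-x_i\|>4L$ together contribute at most $C/(L-2K)$ to either value. The number of remaining terms is bounded. For each of them, $x$ and $x'$ are both within $\epsilon_n$ of $\Pi_i$. So $x'-x=v+e$, where $v$ is parallel to $\Pi_i$, $\|v\|\le K$ and $\|e\|\le2\epsilon_n$. Translation by $v$ preserves $\Pi_i$ and changes $\eta_i$ by at most $K/L$, so it changes the term by at most $CK/L$. Translation by $e$ changes it by at most $C\epsilon_n$.

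Hence $b_n(x+y)-b_n(x'+y)\to0$ uniformly in $x$, $x'$ and $y$. Lemma 6(ii) gives
$$\sup\{D(J_n(\theta),J_n(\theta')):\theta,\theta'\in E,\ \|\theta-\theta'\|\le Kn^{-1/2}\}\to0.$$
Uniformly over $\theta\in E$, we have $\tilde\theta_n\in E$ with probability tending to one, and $\|\tilde\theta_n-\theta\|\le2\|\hat\theta_n-\theta\|=O_p(n^{-1/2})$. This proves uniform consistency on $E$.

If $\theta\notin E$, then (8) shows that $J_n(\theta_n)$ converges to the distribution of $(Z,Z)$ for every sequence $\theta_n\to\theta$. Consistency at $\theta$ follows, and (iii) is proved. ∎

### A.5. Proof of Theorem 3

Assume (i), and let $f$ be a test function. Lemma 1 with $h_k\to0$ shows that $J_m(\hat\theta_n)f-J_m(\theta)f\to0$ in probability, uniformly over $\theta\in E$. Therefore $\sup_E|J_mf-J_nf|\to0$ for every permitted sequence $m$.

Given any $m_k,m_k'\to\infty$, we may compare both with an increasing sequence $n_k\ge k\max(m_k,m_k')$. It follows that $J_n(\theta)f$ is uniformly Cauchy on $E$. Denote its continuous limit by $J(\theta)f$.

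Every rule satisfies
$$J_\delta(h+h')f=J_\delta(h)f^{h'},\qquad f^{h'}(v,w)=f(v-h',w-h')\,\phi(v-h')/\phi(v).\tag{11}$$
So any rule obtained from Lemma 1 along points $\theta_k\in E$ tending to $\theta$ has $J_\delta(h)f=J(\theta)f^h$. This value does not depend on the sequences used. For smooth $f$, put
$$\xi_f(\theta)=A_\theta\nabla_hJ_\delta(h)f\big|_{h=0}=A_\theta\,J(\theta)(vf-\nabla_vf-\nabla_wf).$$
This is continuous on $E$.

The vectors $\xi_f(\theta)$ span a space of dimension at least three. To see this, suppose that $e$ is orthogonal to all of them. By (11), the derivative of $J_\delta(h)f$ in the direction $A_\theta e$ then vanishes at every $h$. So $J_\delta(A_\theta e)f=J_\delta(0)f$ for all smooth test functions, and hence for all test functions. By Lemma 3, such vectors $e$ form a subspace of dimension at most $d-3$.

Next let $\theta_k\ne\theta_k'$ be points of $E$ tending to $\theta$, with $(\theta_k'-\theta_k)/\|\theta_k'-\theta_k\|\to e$. Lemma 1 with $n_k=\lceil\lambda^2\|\theta_k'-\theta_k\|^{-2}\rceil$ gives $J_\delta(\lambda A_\theta e)f=J(\theta)f$ for each $\lambda>0$. Hence $\xi_f(\theta)^{\mathrm T}e=0$. By compactness,
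$$\xi_f(\theta)^{\mathrm T}(\theta'-\theta)=o(\|\theta'-\theta\|)\quad\text{uniformly for }\theta,\theta'\in E.$$

For a continuous field satisfying this condition on a compact set, Whitney's (1934) extension theorem provides a $C^1$ function on $\mathbb R^d$ that vanishes on $E$ and has gradient $\xi_f$ there. At a given point of $E$, choose three such functions with independent gradients. Near that point their common zero set is a $C^1$ submanifold of dimension $d-3$, which proves (ii). This use of limiting secant directions goes back to Glaeser (1958).

Conversely, assume (ii). Cover $E$ by finitely many open sets $O_i\subset\Theta$ such that $E\cap O_i$ lies in a $C^1$ graph $M_i$ of dimension $q$ that is relatively closed in $O_i$. Choose continuous functions $\eta_i\ge0$, with compact support in $O_i$, whose sum is positive on $E$. Put
$$\nu=\sum_i\eta_i\mathcal H^q|_{M_i},\qquad\mu_n(\cdot)=n^{q/2}\nu(n^{-1/2}\,\cdot).$$
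Lemma 6(ii) applies with $s=q$ and $a=q+1/2$.

Let $\theta_n\in E$ tend to $\theta$. The translate of $\mu_n$ by $-n^{1/2}\theta_n$ converges vaguely to a weighted sum of the Lebesgue measures on the tangent spaces of the $M_i$ at $\theta$, with weights $\eta_i(\theta)$. The tails are controlled by (1). So $\Psi_{n,\theta_n}$, and with it $J_n(\theta_n)$, has a limit depending only on $\theta$.

This holds along any sequence of sample sizes tending to infinity, and the limit is unchanged if $\theta_n$ is perturbed by $o(n^{-1/2})$. Since $\hat\theta_n-\theta_n=o_p(m^{-1/2})$, the estimate $J_m(\hat\theta_n)$ has the same limit in probability. This proves (i). ∎

### A.6. Proofs of Theorem 4 and Corollary 2

By sufficiency, $\delta=n^{1/2}(T_n-\theta)$ is a minimax rule based on $Y=n^{1/2}(\bar X-\theta)$, and $J_\delta(h)=J_n(\theta+n^{-1/2}h)$. Let $e$ be the supremum in Theorem 4. For $\theta'\in E\cap B(\theta,n^{-1/2})$, the triangle inequality gives
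$$2e\ge D(J_n(\theta),J_n(\theta'))\int\min(dP_{n,\theta},dP_{n,\theta'})\ge2\Phi(-1/2)\,D(J_n(\theta),J_n(\theta')),$$
where $\Phi$ is the univariate standard normal distribution function. Theorem 4 now follows from Lemma 3 with $F=n^{1/2}\{E\cap B(\theta,n^{-1/2})-\theta\}$. ∎

For necessity in Corollary 2, Theorem 4 gives $\omega_E(r)=O(r^\kappa)$ in case (i) and $\omega_E(r)=o(r)$ in case (ii). We use the argument of Campanato (1964).

Fix $x\in[0,1]^q$ and a small $r$. The subspace attaining $\beta_E((x,g(x)),r)$ passes within $r\omega_E(r)$ of $(x'-x,g(x')-g(x))$ for all $x'\in[0,1]^q$ with $\|x'-x\|\le cr$. These differences $x'-x$ fill at least an orthant of a ball. The subspace is therefore the graph of a linear map $Q_{x,r}$ of bounded norm, and for these $x'$,
$$\|g(x')-g(x)-Q_{x,r}(x'-x)\|\le Cr\omega_E(r).$$
Two affine maps that agree to within $Cr\omega_E(r)$ on a cube of side comparable to $r$ have slopes within $C\omega_E(r)$ of each other. Apply this to the pair $Q_{x,r},Q_{x,r/2}$, and to the pair $Q_{x,r},Q_{x',r}$. It follows that $g$ is differentiable and that
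$$\|\nabla g(x)-\nabla g(x')\|\le C\sum_{j\ge0}\omega_E(2^{-j}r)\qquad(\|x-x'\|\le cr/2).$$
In case (i) the right side is $O(r^\kappa)$. In case (ii) it is $o(r)$, so $\nabla g$ is constant.

For sufficiency, extend $g$ to $\mathbb R^q$ with a bounded, $\kappa$-Hölder derivative, using the affine extension if $g$ is affine. Let $g_n(y)=n^{1/2}g(n^{-1/2}y)$, and let $\mu_n$ be the image of Lebesgue measure under $y\mapsto(y,g_n(y))$. Take $s=q$ and $a=q+1/2$. By Lemma 6(i), $T_n$ is minimax for all $n$ and is a Stein procedure with target $E$.

Write $\Gamma(x)=(1+\|x\|^2)^{-a/2}$. For $z=(z_1,z_2)\in\mathbb R^q\times\mathbb R^3$,
$$b_n\big((y_0,g_n(y_0))+z\big)=\int\nabla\Gamma\big(z_1-y,\ z_2-g_n(y_0+y)+g_n(y_0)\big)\,dy.$$
The derivative of this expression with respect to $y_0$ has norm at most
$$Cn^{-\kappa/2}\int(1+\|z_1-y\|)^{-a-2}\|y\|^\kappa\,dy\le Cn^{-\kappa/2}(1+\|z\|),$$
and it vanishes if $g$ is affine. Coupling through a common $Z$, we obtain
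$$D(J_n(\theta),J_n(\theta'))\le Cn^{-\kappa/2}\,n^{1/2}\|\theta-\theta'\|\qquad(\theta,\theta'\in E),$$
with zero on the right in the affine case. The expected error of $J_n(\tilde\theta_n)$ on $E$ is thus at most $Cn^{-\kappa/2}+2\,\mathbb P(\|Z\|>n^{1/4})$, and the first term is absent if $g$ is affine. ∎

### A.7. Proof of Proposition 1

The Cantor measure satisfies $\nu(B(x,r))\le Cr^s$ for all $x$ and $r$, and $\nu(B(x,r))\ge cr^s$ for $x\in E$ and $r\le1$. So (1) holds and $V_n\ge c$ on $n^{1/2}E$. Lemma 6(i) gives (i). Sets of dimension at most $d-3$ are $\nu$-null, so Theorem 1 gives (ii).

Under $\vartheta$, the vector $W_n(\vartheta)$ is distributed as $\Psi_{n,\vartheta}(Z)$, which has a density bounded uniformly in $n$ and $\vartheta$. The coverage of $\mathcal S_n(\alpha)$ is therefore exact. Lemma 6(i) for the second loss, together with the density bound, gives $x_n(\vartheta)\le\rho-cV_n(n^{1/2}\vartheta)$.

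Every $\vartheta\in\mathcal S_n(\alpha)$ satisfies $n^{1/2}\|\vartheta-\bar X\|\le C$. Hence, by (8),
$$V_n(n^{1/2}\vartheta)\ge c\{1+n^{1/2}\operatorname{dist}(\bar X,E)\}^{-d},$$
which proves (iii). ∎
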